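\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\Large Simpler approximation algorithms for two Euclidean $k$-Center variants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For many variants of $k$-Center, the factor $3$ is best possible on general metrics. Angelidakis, Sergeev and Westermark (2021) went below this factor in two Euclidean settings. We give short proofs of both of their theorems.

For Matroid Center on the real line, the factor $2.5$ rests on a packing lemma, which was proved by analyzing reachability in an auxiliary directed graph. We obtain a suitable packing from an induction that chooses between two points at each step.

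For Robust Euclidean $k$-Supplier, the factor $1+\sqrt3$ was obtained independently by Lee, Nagarajan and Wang (2021), and both proofs run the ellipsoid method in a round-or-cut scheme. Our proof uses no linear programming. A token-passing rule, analyzed like the perceptron, lists $n^3$ greedy clusterings of the $n$ clients without looking at the facilities. One matching computation for each clustering then suffices.
\end{abstract}

\section{Introduction}

The $k$-Center problem asks for $k$ balls of the smallest possible common radius that cover a finite metric space. This work concerns two of its variants. For a set $X$ of points, write $B_X(s,r)\coloneqq\{u\in X: d(s,u)\le r\}$ and $B_X(S,r)\coloneqq\bigcup_{s\in S}B_X(s,r)$. Distinct points may share a location. In the first variant, a matroid takes the place of the bound $k$.

\begin{definition}[Matroid Center]
The input is a finite metric space $(X,d)$ and a matroid $\mathcal M=(X,\mathcal I)$, given by an independence oracle. A solution of radius $r$ is a set $S\in\mathcal I$ with $B_X(S,r)=X$. We seek a solution of minimum radius.
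\end{definition}

Chen, Li, Liang and Wang~\cite{CLLW} gave a $3$-approximation for this problem, and showed that every factor below $2$ is $\mathtt{NP}$-hard already for $X\subseteq\mathbb R$. The second variant distinguishes clients from facilities and allows some clients to remain unserved.

\begin{definition}[Robust $k$-Supplier]
The input is a finite metric space $(X\cup F,d)$ of clients $X$ and facilities $F$, and positive integers $k$ and $p$. A solution of radius $r$ is a set $S\subseteq F$ with $|S|\le k$ and $|B_X(S,r)|\ge p$. We seek a solution of minimum radius.
\end{definition}

On general metrics the factor $3$ is achievable~\cite{CKMN}, and optimal unless $\mathtt P=\mathtt{NP}$~\cite{HS}. In the \emph{Euclidean} version, the points lie in $\mathbb R^m$, with $m$ part of the input, and $d$ is the $\ell_2$ distance. Here factors below $\sqrt7$ are $\mathtt{NP}$-hard~\cite{FG}, and Nagarajan, Schieber and Shachnai~\cite{NSS} achieved $1+\sqrt3$ when $p=|X|$.

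\paragraph{Our results.} We give new proofs of the two main theorems of Angelidakis, Sergeev and Westermark~\cite{ASW}.

\begin{theorem}\label{thm:matroid}
Matroid Center on the real line can be approximated within a factor of $2.5$ in deterministic polynomial time.
\end{theorem}

\begin{theorem}\label{thm:supplier}
Robust Euclidean $k$-Supplier can be approximated within a factor of $1+\sqrt3$ in deterministic polynomial time.
\end{theorem}

The proofs assume only two classical facts, both also used in~\cite{ASW}. First, a largest common independent set of two matroids given by independence oracles can be found in polynomial time~\cite{EdmondsMI}. Second, so can a maximum weight perfect matching in an edge-weighted graph that has a perfect matching~\cite{EdmondsM}.

\paragraph{Note.} Theorem~\ref{thm:supplier} is independently due to Lee, Nagarajan and Wang~\cite{LNW}. Their proof combines the ellipsoid method with an integrality theorem for the edge cover polytope under a cardinality constraint. The proof in~\cite{ASW} combines the ellipsoid method on the convex hull of all solutions with two reductions leading from an edge cover problem to perfect matching. We know of no other proof of either theorem.

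\paragraph{Overview of techniques.} For Matroid Center we keep the reduction to matroid intersection from~\cite{CLLW}, and the idea from~\cite{ASW} of applying it to points that cover $X$ at radius $1.5r$. In~\cite{ASW}, the input is split at its large gaps, and in each piece points more than $2r$ apart are found along a path in an auxiliary graph. However, the reduction only needs the balls of radius $r$ to be disjoint as subsets of $X$. With this weaker goal, a small change to the textbook greedy algorithm for covering points by intervals is enough. The splitting, the graph and the reachability argument all disappear.

For Robust Euclidean $k$-Supplier, one groups the clients around representatives that are more than $\sqrt3\,r$ apart, so that a facility serves at most two representatives~\cite{NSS}. The difficulty is that a representative may be an outlier of the optimal solution. The usual remedy is to pick representatives in decreasing order of their values in a linear program~\cite{CGK,HPST}. Chakrabarty and Negahbani~\cite{CN} showed how a failed attempt then yields a cutting plane, and both~\cite{ASW} and~\cite{LNW} take this round-or-cut route.

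We keep the greedy clustering but order the clients by token balances. In each round the richest clients become representatives first, and every representative pays one token to each member of its cluster. This rule keeps the balances small. On the other hand, the clients served by an optimal solution together gain a token in every failed round, so some round must succeed. The calculation is the perceptron convergence argument of Block~\cite{Block} and Novikoff~\cite{Novikoff}, applied to the inequalities behind the cut in~\cite{CN}. Replacing the ellipsoid method by iterative updates is a familiar idea (see, e.g.,~\cite{AHK}). What we add is this particular rule, which needs no relaxation, no polytope and no separation oracle.

\paragraph{Organization of material.} Section~\ref{sec:threshold} reduces both problems to a fixed radius. Sections~\ref{sec:matroid} and~\ref{sec:supplier} prove Theorems~\ref{thm:matroid} and~\ref{thm:supplier}, and can be read independently.

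\section{The Hochbaum--Shmoys threshold framework}\label{sec:threshold}

We assume throughout that $X\neq\emptyset$ and that the instance has a solution of some radius. In both problems the optimal radius $\mathtt{OPT}$ is one of the polynomially many distances between input points. Following Hochbaum and Shmoys~\cite{HS}, suppose that a polynomial-time procedure, given $r\ge0$, returns a solution of radius $\alpha r$ or correctly reports that there is none of radius $r$. Run it on these distances in increasing order and output the first solution found. This happens at some $r\le\mathtt{OPT}$, so we have an $\alpha$-approximation. Euclidean distances are only ever compared, which can be done exactly through their squares.

\section{A \texorpdfstring{$2.5$}{2.5}-approximation for Matroid Center on the real line}\label{sec:matroid}

In this section $X\subseteq\mathbb R$. The geometry enters only through the following lemma, proved in Section~\ref{sec:packing}.

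\begin{lemma}\label{lem:packing}
For every $r\ge0$, one can find in polynomial time a set $S\subseteq X$ such that
\begin{enumerate}
\item the sets $B_X(s,r)$, $s\in S$, are pairwise disjoint, and
\item $B_X(S,1.5r)=X$.
\end{enumerate}
\end{lemma}

The argument of Chen et al.~\cite{CLLW} turns such a set into the procedure we need.

\begin{theorem}\label{thm:matroid-r}
Given an instance of Matroid Center on the real line and $r\ge0$, one can in polynomial time find a solution of radius $2.5r$ or conclude that there is none of radius $r$.
\end{theorem}

\begin{proof}
Take $S$ from Lemma~\ref{lem:packing}. By (1), the subsets of $B_X(S,r)$ with at most one point in each ball $B_X(s,r)$, $s\in S$, form a partition matroid. Compute a largest set $I$ that is independent both in this matroid and in $\mathcal M$. If $|I|=|S|$, then $I$ meets every ball, so by (2) and the triangle inequality it is a solution of radius $2.5r$. If a solution of radius $r$ exists, then it meets every ball. Keeping one of its points in each ball gives a common independent set of size $|S|$, so in this case $|I|=|S|$.
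\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
Apply Section~\ref{sec:threshold} to the procedure of Theorem~\ref{thm:matroid-r}.
\end{proof}

\subsection{The proof of Lemma~\ref{lem:packing}}\label{sec:packing}

Call a set of the form $Y=\{u\in X:u>\tau\}$ a \emph{suffix}. We show by induction on $|Y|$ that every suffix $Y$ has a subset $S$ that satisfies (1) and $Y\subseteq B_X(S,1.5r)$. The lemma is the case $Y=X$.

If $Y$ is empty, take $S=\emptyset$. Otherwise let $a$ be a leftmost point of $Y$, and let $b$ be a rightmost point of $B_X(a,r)$. Then $a\le b\le a+r$, and in particular $b\in Y$. Let $S'$ be the set given by induction for the smaller suffix $Y'=\{u\in X:u>b+r\}$. The points of $Y\setminus Y'$ lie in $[a,b+r]$, and we cover them by adding either $b$ or $a$.
\begin{itemize}
\item If $B_X(b,r)$ is disjoint from $B_X(S',r)$, take $S=S'\cup\{b\}$. Then (1) holds, and all of $[a,b+r]$ is within distance $r$ of $b$.
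\item Otherwise some $s\in S'$ satisfies $b+r<s\le b+2r\le a+3r$. Take $S=S'\cup\{a\}$. The points of $B_X(a,r)$ are at most $b$, while those of $B_X(S',r)$ exceed $b$, so (1) holds. The interval $[a,s]$ contains $[a,b+r]$ and has length at most $3r$, so each of its points is within distance $1.5r$ of $a$ or of $s$.
\end{itemize}
This construction is a recursion with at most $|X|$ steps, each taking polynomial time. \qed

\section{A \texorpdfstring{$(1+\sqrt3)$}{(1+sqrt3)}-approximation for Robust Euclidean \texorpdfstring{$k$}{k}-Supplier}\label{sec:supplier}

In this section $X\cup F\subseteq\mathbb R^m$ and $n\coloneqq|X|$. We may assume that $k\le|F|$. For $w\in\mathbb R^X$ and $Q\subseteq X$, we write $w(Q)\coloneqq\sum_{u\in Q}w(u)$.

\begin{theorem}\label{thm:supplier-r}
Given an instance of Robust Euclidean $k$-Supplier and $r\ge0$, one can in polynomial time find a solution of radius $(1+\sqrt3)r$ or conclude that there is none of radius $r$.
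\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:supplier}]
Apply Section~\ref{sec:threshold} to the procedure of Theorem~\ref{thm:supplier-r}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:supplier-r}}

A \emph{clustering} is a map $\varphi:X\to X$, sending each client to its \emph{representative}, such that $d(u,\varphi(u))\le\sqrt3\,r$ for all $u\in X$, and distinct representatives are more than $\sqrt3\,r$ apart. Its \emph{weight vector} is given by $w(c)\coloneqq|\varphi^{-1}(c)|$ for $c\in X$. Thus $w(Q)$ counts the clients whose representative lies in $Q$.

Algorithm~\ref{alg:tokens} lists $n^3$ clusterings. The integer $x_t(u)$, which may be negative, is the token balance of client $u$ after round $t$.

\begin{algorithm}[ht]
\caption{Greedy clustering with tokens.}\label{alg:tokens}
Set $x_0(u)=0$ for all $u\in X$.

\For{$t=1,\dots,n^3$}{
  Set $Z=X$.

  \While{$Z\neq\emptyset$}{
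    Choose any $c\in Z$ with the largest balance $x_{t-1}(c)$.

    Set $\varphi_t(u)=c$ for all $u\in B_Z(c,\sqrt3\,r)$, and delete these clients from $Z$.
  }
  Set $w_t(u)=|\varphi_t^{-1}(u)|$ and $x_t(u)=x_{t-1}(u)+1-w_t(u)$ for all $u\in X$.
}
Return $\varphi_1,\dots,\varphi_{n^3}$.
\end{algorithm}

Each $\varphi_t$ is a clustering, since choosing $c$ deletes all remaining clients within distance $\sqrt3\,r$ of it. A balance changes by at most $n$ per round, so the algorithm runs in polynomial time. The key point is that the list contains a good clustering for every possible set of served clients.

\begin{lemma}\label{lem:tokens}
For every $Q\subseteq X$ there is a round $t$ with $w_t(Q)\ge|Q|$.
\end{lemma}

\begin{proof}
Let $g_t\coloneqq x_t-x_{t-1}=\mathbf 1-w_t$. By the greedy choice, no client is richer than its representative, so
\[
\langle x_{t-1},g_t\rangle=\sum_{u\in X}\bigl(x_{t-1}(u)-x_{t-1}(\varphi_t(u))\bigr)\le0 .
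\]
The entries of $w_t$ are nonnegative and sum to $n$, so $\|g_t\|_2^2=\|w_t\|_2^2-n<n^2$. Hence $\|x_t\|_2^2<\|x_{t-1}\|_2^2+n^2$, and the final vector $x\coloneqq x_{n^3}$ satisfies $\|x\|_2^2<n^5$.

Suppose that $w_t(Q)<|Q|$ in every round. As both sides are integers, $g_t(Q)\ge1$ for every $t$, and so $x(Q)\ge n^3$. The Cauchy--Schwarz inequality now gives the contradiction
\[
n^6\le x(Q)^2\le n\,\|x\|_2^2<n^6 . \qedhere
\]
\end{proof}

It remains to choose the best facilities for a fixed clustering. We do this in Section~\ref{sec:matching}, where we prove the following.

\begin{lemma}\label{lem:cover}
Given a clustering with weight vector $w$, one can find in polynomial time a set $S\subseteq F$ that maximizes $w(B_X(S,r))$ subject to $|S|\le k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:supplier-r}]
Run Algorithm~\ref{alg:tokens}, and apply Lemma~\ref{lem:cover} to each $\varphi_t$ to obtain a set $S_t$. If $w_t(B_X(S_t,r))\ge p$ for some $t$, return $S_t$. In this case at least $p$ clients have their representative within distance $r$ of $S_t$, and these clients are within distance $(1+\sqrt3)r$ of $S_t$.

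If there is no such $t$, report that no solution of radius $r$ exists. To see that this is correct, let $S^*$ be a solution of radius $r$ and put $Q=B_X(S^*,r)$. For the round $t$ given by Lemma~\ref{lem:tokens}, the optimality of $S_t$ yields
\[
w_t(B_X(S_t,r))\ge w_t(Q)\ge|Q|\ge p . \qedhere
\]
\end{proof}

\subsection{Reducing the choice of facilities to Maximum Weight Perfect Matching}\label{sec:matching}

We use the geometric observation of Nagarajan et al.~\cite{NSS}, whose proof we include, and a standard padding construction that does the work of both reductions in~\cite{ASW}.

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $C$ be the set of representatives, and recall that $w$ vanishes outside $C$. Every facility $f$ has at most two representatives within distance $r$. Indeed, if $c_1,c_2,c_3$ were three of them, the vectors $v_i=c_i-f$ would satisfy
\[
9r^2<\sum_{i<j}\|v_i-v_j\|_2^2=3\sum_{i}\|v_i\|_2^2-\|v_1+v_2+v_3\|_2^2\le9r^2 .
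\]

Let $V$ consist of $C$ and $2k$ dummy vertices not in $X$. Make every pair $e\subseteq V$ an edge of weight
\[
w'(e)\coloneqq\max_{f\in F}\,w\bigl(e\cap B_X(f,r)\bigr),
\]
and let $f_e$ be a facility attaining the maximum. Add $|C|$ further vertices, each joined only to the vertices of $V$, by edges of weight $0$. Every perfect matching of this graph has exactly $k$ edges inside $V$, and any $k$ disjoint edges inside $V$ extend to a perfect matching. A maximum weight perfect matching therefore gives a family $M$ of $k$ disjoint pairs in $V$ whose total weight $w'(M)$ is as large as possible. Return $S=\{f_e:e\in M\}$. Then $|S|\le k$, and $w(B_X(S,r))\ge w'(M)$ because the pairs are disjoint.

Now let $T\subseteq F$ be any set with $|T|\le k$. Assign each representative in $B_X(T,r)$ to one facility of $T$ within distance $r$. This splits these representatives into at most $k$ groups of size at most two. Fill up the groups with distinct dummies, adding pairs of dummies if necessary, to obtain $k$ disjoint pairs. The $w'$-weight of each pair is at least the $w$-weight of the group inside it. Hence $w(B_X(T,r))\le w'(M)\le w(B_X(S,r))$.
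\end{proof}

\begin{thebibliography}{99}

\bibitem{ASW}
H.~Angelidakis, I.~Sergeev, and P.~Westermark.
Improved approximation algorithms for two Euclidean $k$-Center variants.
arXiv:2112.05083, 2021.

\bibitem{AHK}
S.~Arora, E.~Hazan, and S.~Kale.
The multiplicative weights update method: a meta-algorithm and applications.
\emph{Theory of Computing}, 8:121--164, 2012.

\bibitem{Block}
H.~D. Block.
The perceptron: a model for brain functioning. I.
\emph{Reviews of Modern Physics}, 34:123--135, 1962.

\bibitem{CGK}
D.~Chakrabarty, P.~Goyal, and R.~Krishnaswamy.
The non-uniform $k$-center problem.
\emph{ACM Transactions on Algorithms}, 16(4), 2020.

\bibitem{CN}
D.~Chakrabarty and M.~Negahbani.
Generalized center problems with outliers.
\emph{ACM Transactions on Algorithms}, 15(3):41:1--41:14, 2019.

\bibitem{CKMN}
M.~Charikar, S.~Khuller, D.~M. Mount, and G.~Narasimhan.
Algorithms for facility location problems with outliers.
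In \emph{Proceedings of SODA}, pages 642--651, 2001.

\bibitem{CLLW}
D.~Z. Chen, J.~Li, H.~Liang, and H.~Wang.
Matroid and knapsack center problems.
\emph{Algorithmica}, 75(1):27--52, 2016.

\bibitem{EdmondsM}
J.~Edmonds.
Maximum matching and a polyhedron with $0,1$-vertices.
\emph{Journal of Research of the National Bureau of Standards}, 69B:125--130, 1965.

\bibitem{EdmondsMI}
J.~Edmonds.
Matroid intersection.
\emph{Annals of Discrete Mathematics}, 4:39--49, 1979.

\bibitem{FG}
T.~Feder and D.~Greene.
Optimal algorithms for approximate clustering.
In \emph{Proceedings of STOC}, pages 434--444, 1988.

\bibitem{HPST}
D.~G. Harris, T.~Pensyl, A.~Srinivasan, and K.~Trinh.
A lottery model for center-type problems with outliers.
\emph{ACM Transactions on Algorithms}, 15(3):36:1--36:25, 2019.

\bibitem{HS}
D.~S. Hochbaum and D.~B. Shmoys.
A unified approach to approximation algorithms for bottleneck problems.
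\emph{Journal of the ACM}, 33(3):533--550, 1986.

\bibitem{LNW}
E.~Lee, V.~Nagarajan, and L.~Wang.
On some variants of Euclidean $k$-Supplier.
arXiv:2112.01700, 2021.

\bibitem{NSS}
V.~Nagarajan, B.~Schieber, and H.~Shachnai.
The Euclidean $k$-supplier problem.
\emph{Mathematics of Operations Research}, 45(1):1--14, 2020.

\bibitem{Novikoff}
A.~B.~J. Novikoff.
On convergence proofs on perceptrons.
In \emph{Proceedings of the Symposium on the Mathematical Theory of Automata}, volume~12, pages 615--622, 1962.

\end{thebibliography}

\end{document}
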